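\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\LRU}{\ensuremath{\mathrm{LRU}}\xspace}
\newcommand{\FIFO}{\ensuremath{\mathrm{FIFO}}\xspace}
\newcommand{\A}{\ensuremath{\mathcal{A}}\xspace}
\newcommand{\B}{\ensuremath{\mathcal{B}}\xspace}
\newcommand{\LN}{\mathcal{L}_n}
\newcommand{\SEQ}[1]{\langle #1\rangle}

\begin{document}

\title{FIFO Can Be Better than LRU on Access Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chrobak and Noga proved that \LRU is at least as good as \FIFO on every
access graph under competitive analysis. Boyar, Gupta, and Larsen asked
whether this also holds for relative worst order analysis on finite graphs
and, more generally, for which quality measures access graphs favor \LRU.
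We show that the theorem of Chrobak and Noga fails for relative worst order
analysis, the Max/Max ratio, bijective analysis, and average analysis, in
each case on a finite graph and for suitable cache sizes $k$.
Under relative worst order analysis, \LRU can be worse than \FIFO by a factor
arbitrarily close to $2$, but on no finite graph by a factor larger than $3$.
Under average analysis, the factor is unbounded: for every large $k$, there
is a graph of maximum degree $10$ where \LRU faults $\Omega(k/\log^5 k)$
times as often as \FIFO on almost all long request sequences.
This is optimal up to the polylogarithmic factor.
\end{abstract}

\section{Introduction}

In the paging problem, a sequence of page requests must be served using a
cache that holds $k$ pages. A request to a cached page is a \emph{hit}.
Any other request is a \emph{fault}, and the page must be loaded, displacing
another page if the cache is full. The cost of an algorithm is its number of
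faults. The two classical eviction rules are \LRU, which removes the page
whose latest request is oldest, and \FIFO, which removes the page that was
loaded first.

Both have competitive ratio $k$~\cite{ST85}, and the usual preference for
\LRU is attributed to locality of reference. Several theorems support that
preference. In a model based on working sets, \LRU has the optimal worst-case
fault rate~\cite{AFG05} and is optimal under bijective
analysis~\cite{ADL07,AS13}. For independent, identically distributed
requests, its fault rate is at most that of \FIFO~\cite{BG92}.
In the \emph{access graph} model of Borodin, Irani, Raghavan, and
Schieber~\cite{BIRS95}, requests follow a walk in an undirected graph.
There, Chrobak and Noga~\cite{CN99} proved that the competitive ratio of \LRU
is at most that of \FIFO, whatever the graph.

Boyar, Gupta, and Larsen began examining whether this last theorem survives a
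change of quality measure. For relative worst order
analysis~\cite{BF07,BFL07}, they proved in~\cite{BGL12} that \LRU is strictly
better on paths and cycles, by a factor of at least $(k+1)/2$ on paths. They
also found inputs favoring \FIFO, but on graphs that grow with the input. On a
fixed graph, the additive constant of the measure absorbs such an example, and
the case of finite graphs remained open. In~\cite{BGL13}, they restated this
problem and showed that relative interval analysis~\cite{DLM09} can favor
\FIFO on stars and cycles. They observed that sequences favoring \FIFO appear
to be the rarer kind in applications, and closed by asking for which measures
access graphs are useful for showing \LRU to be the better algorithm.

In this paper, we solve the problem for finite graphs in the negative, and we
show that the theorem of Chrobak and Noga also fails for the Max/Max
ratio~\cite{BB94} and for bijective and average analysis~\cite{ADL07}.
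These are all the alternatives to competitive analysis in the comparative
study~\cite{BIL15}, except for the random order ratio, which we do not treat.
Table~\ref{results} gives an overview.

\begin{table}[ht]
\caption{Summary of Results}
\label{results}
\medskip
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|c|c|}
\hline
Measure & Graph & Cache size & \LRU relative to \FIFO & Th.\\
\hline
Worst order & any finite & $k\geq 2$ & at most $3$ & \ref{thm:upper}\\
Worst order & large girth & depends on $\varepsilon$ & at least $2-\varepsilon$ & \ref{thm:girth}\\
Max/Max & flower & infinitely many $k$ & strictly worse & \ref{thm:flower}\\
Bijective & $C_{k+1}$ & $k\geq 3$ & strictly worse & \ref{thm:cycle}\\
Average & unicyclic & all large $k$ & $\Omega(k/\log^5k)$ & \ref{thm:average}\\
\hline
\end{tabular}
\end{table}

The size of the failure depends on the measure. Relative worst order analysis
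retains an approximate form of the theorem: \FIFO can lose a factor linear in
$k$, while \LRU never loses more than a factor of $3$. We do not determine the
best constant, which lies between $2$ and $3$. Under average analysis, \LRU
can lose nearly the whole factor of $k$ that its competitive ratio permits.
Thus, an access graph can make sequences that strongly favor \FIFO the
typical ones.

The upper bound builds on the idea, used in~\cite{BFL07} without access
graphs, of rearranging two phases into $k+1$ faults. On a graph, \FIFO's queue
must first be put in a suitable order, and we show that a walk on $k+2$
vertices can make \FIFO bubble sort it. When only $k+1$ vertices are
available, we use a theorem of Hasanvand~\cite{H22}. The last two results
start from the known weakness of \LRU on cycles slightly larger than the
cache~\cite{BIRS95}. They use random walks, which were studied for paging by
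Karlin, Phillips, and Raghavan~\cite{KPR00}. That paper shows that several
natural rules can be far from the optimal online algorithm on Markov chains.
Here, \LRU must lose to \FIFO, and the distribution must be the uniform one.

\section{Preliminaries}

An access graph $G$ is a finite, connected, undirected graph whose $N>k$
vertices are the pages. We assume that $k\geq2$ and that the cache starts
empty. A sequence \emph{respects} $G$ if consecutive requests are always equal
or adjacent, and $\LN(G)$ is the set of such sequences of length $n$.
We write $\A(I)$ for the number of faults of \A on $I$, $|I|_v$ for the number
of requests to $v$ in $I$, and $I^R$ for $I$ reversed. A \emph{demand paging}
algorithm evicts only on a fault with a full cache, and then only one page.

\begin{definition}
For $I$ respecting $G$, let $\A_W^G(I)$ be the maximum of $\A(I')$ over the
permutations $I'$ of $I$ that respect $G$. \emph{Relative worst order
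analysis} uses
\[
c_u^G(\A,\B)=\inf\{c \mid \exists b\ \forall I\colon
\A_W^G(I)\leq c\,\B_W^G(I)+b\},
\]
and deems \A at least as good as \B if $c_u^G(\A,\B)\leq1$. The constant $b$
may depend on $G$ and $k$.
\end{definition}

\begin{definition}
The \emph{worst-case fault rate} of \A is
\[
\varphi^G(\A)=\limsup_{n\to\infty}\ \max_{I\in\LN(G)}\frac{\A(I)}{n}.
\]
The \emph{Max/Max ratio} divides this by the corresponding rate for an optimal
offline algorithm, so it ranks algorithms by $\varphi^G$.
\end{definition}

\begin{definition}
\A is at least as good as \B under \emph{bijective analysis} if, for all large
$n$, there is a bijection $\pi$ on $\LN(G)$ with $\A(I)\leq\B(\pi(I))$ for all
$I$. It is strictly better if, in addition, the converse fails.
\emph{Average analysis} compares the sums of $\A(I)$ and of $\B(I)$ over
$\LN(G)$ for large $n$.
\end{definition}

\LRU faults on a previously requested page exactly when at least $k$ distinct
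other pages have been requested since its last request. \FIFO's cache consists
of the pages of its last $k$ faults. Listed from oldest to newest, they form
its \emph{queue}. Hence, between two \FIFO faults on the same page, there are
faults on at least $k$ distinct other pages.

A \emph{segment} consists of consecutive requests, and it is \emph{small} if
it has at most $k$ distinct pages. Neither algorithm faults twice on the same
page within a small segment. The \emph{$k$-phases} of a sequence are obtained
by repeatedly cutting off the longest small prefix.

A \emph{tour} is a sequence $D$ such that $\SEQ{D,D}$ respects $G$. If $D$ has
exactly $k+1$ distinct pages, we say that \FIFO is \emph{prepared} for $D$ if,
from its current state, its first $k+1$ faults on $D$ are the first
occurrences of these pages. This is the case if none of them is in cache.

\begin{lemma}\label{lem:cyclic}
If $k+1$ successive \FIFO faults are on $w_1,\ldots,w_{k+1}$, and only these
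pages are requested afterwards, then the faults continue in this cyclic order.
If \FIFO is prepared for $D$, it faults at least $(k+1)m$ times on $D^m$.
\end{lemma}
\begin{proof}
Exactly one of the pages is missing at any time, and a fault on $w_i$ evicts
its cyclic successor. So each fault occurs at the earliest request to the next
page in the order. If \FIFO is prepared for $D$, then
$\SEQ{w_1,\ldots,w_{k+1}}$ is a subsequence of $D$, and by induction, fault
number $(k+1)j$ occurs no later than in the $j$th copy.
\end{proof}

Let $\omega(K)$ denote the number of components of a graph $K$. We use the
following result, which settled a conjecture of Jackson and Wormald.

\begin{proposition}[Hasanvand~\cite{H22}]\label{prop:walk}
Let $f$ assign a positive integer to each vertex of a graph $K$. If
$\omega(K-X)\leq1+\sum_{v\in X}(f(v)-1)$ for every vertex set $X$, then $K$
has a spanning closed walk meeting each vertex $v$ at most $f(v)$ times.
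\end{proposition}

\section{General Graphs}

In this section, we bound how much worse \LRU can be under relative worst
order analysis. By Lemma~\ref{lem:cyclic}, \FIFO's cyclic order cannot be
changed using only $k+1$ pages. One more page is enough to sort it.

\begin{lemma}\label{lem:sort}
Let $K$ be a connected subgraph of $G$ with at least $k+2$ vertices, and let
$S$ be a subtree of $K$ with $k+1$ vertices. There is a tour $D_S$ of $S$ with
$|D_S|_v=\deg_S(v)$ for all $v\in S$ and with the following property. Any
sequence ending in $K$ can be continued by a walk in $K$, of length bounded in
terms of $G$ and $k$, after which $D_S$ can be appended and \FIFO is prepared
for it.
\end{lemma}
\begin{proof}
Choose a vertex $\ell$ of $K$ outside $S$ with a neighbor in $S$, and root $S$
at that neighbor. Let $u'$ be a deepest leaf and $p$ its parent.
\begin{itemize}
\item[(i)] If $u'$ is the only child of $p$, then $p$ is not the root, since
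$S$ has at least three vertices. Let $u=p$, let $\rho$ be the parent of $p$,
and let $Z=\SEQ{u,u',u}$.
\item[(ii)] Otherwise, let $u$ be another child of $p$, necessarily a leaf.
Let $\rho=p$ and $Z=\SEQ{u,\rho,u'}$.
\end{itemize}
Let $D_S$ be $Z$ followed by a depth-first traversal of $S-\{u,u'\}$ that
begins and ends at $\rho$. Then $|D_S|_v=\deg_S(v)$. Number the vertices of
$S-\{u,u'\}$ as $v_1=\rho,v_2,\ldots,v_{k-1}$ in the order the traversal
reaches them, and let $v_k=\ell$. These $k$ vertices form a tree $T$ in which
the numbers increase along paths from $\rho$.

It suffices to arrive at $\rho$ with the queue $\SEQ{v_1,\ldots,v_k}$. Then
$u$ and $u'$ are missing, and the $i$th fault on $D_S$ evicts $v_i$. For
$i<k$, at least $i$ distinct pages precede the first occurrence of $v_i$ in
$D_S$, so \FIFO is prepared.

To \emph{restore} $T$, we start at $\rho$ and repeat the following as long as
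some page of $T$ is missing: walk in $T$ to the lowest numbered missing page
and back to $\rho$. This is a small segment, so it stops after at most $k$
iterations, with $T$ as the cache content. We begin by walking to $\rho$ and
restoring $T$. Then, until the queue is sorted, we make \emph{passes}, each
consisting of $\SEQ{Z,\rho}$ followed by restoring $T$.

Consider a pass starting with the queue $\SEQ{q_1,\ldots,q_k}$, and assume
first that we are in case (i) or that $q_1\neq\rho$. The only faults in $Z$ are
on $u$ and $u'$, and they evict $q_1$ and $q_2$. Exactly two pages of
$T\cup\{u,u'\}$ are missing at any time. We claim that each remaining fault of
the pass is on the lowest missing page of $T$. This is clear for a fault on
$\rho$. On the way out from $\rho$, all pages before the target are lower than
the target, and therefore in cache. On the way back, every page is lower than
that of the latest fault, which was itself lower than any other page of $T$
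missing at that time. So a fault on the way back is on the page just evicted,
and that page is the lowest one missing.

Consequently, for $j<k$, the $j$th of these faults is on the lower of
$q_{j+1}$ and the highest among $q_1,\ldots,q_j$, and the $k$th is on $v_k$.
The new queue is the result of one pass of bubble sort on the old one.

Now assume case (ii) and $q_1=\rho$. Since the queue is not sorted, $k\geq3$.
All three requests in $Z$ are faults, leaving $q_2$ and $q_3$ missing. As
above, the next $k-1$ faults perform a bubble sort pass on
$\SEQ{q_2,\ldots,q_k}$. The last of them evicts $\rho$, which is then loaded
at the end of the queue.

In both situations, the relative order of $v_2,\ldots,v_k$ undergoes a bubble
sort pass, so it is correct after at most $k$ passes. After that, each pass
moves $\rho$ one place forward. Thus, $2k$ passes suffice.
\end{proof}

A permutation of the input may not have enough requests to $\ell$ to carry out
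the sorting. We therefore set aside the pages that are requested rarely.

\begin{theorem}\label{thm:upper}
For every $k\geq2$ and every finite access graph $G$,
\[ c_u^G(\LRU,\FIFO)\leq3. \]
\end{theorem}
\begin{proof}
Let $I$ respect $G$. We construct a permutation $I'$ of $I$ that respects $G$
and has $\FIFO(I')\geq\LRU(I)/3-O(1)$. All constants depend only on $G$ and
$k$. This includes an integer $c$ that is fixed below.

Initially, all pages are \emph{heavy}. Let $\Lambda$ denote the current number
of requests in $I$ to pages that are not heavy. As long as some heavy page $v$
has $|I|_v\leq c+\Lambda+1$, we declare it \emph{light}. At the end,
$\Lambda\leq(c+1)2^N$, and every heavy page has more than $c+\Lambda+1$
requests. The requests to light pages cut $I$ into at most $\Lambda+1$
\emph{runs}. Each run lies in one component of the subgraph induced by the
heavy pages.

For such a component $K$, let $F_K$ be the number of \LRU faults in its runs.
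We find a bounded number of tours $D$ in $K$, each with $k+1$ distinct pages,
and real numbers $m_D\geq0$ such that
\begin{equation}\label{eq:pack}
\sum_D m_D|D|_v\leq|I|_v \text{ for all } v\in K,
\qquad
(k+1)\sum_D m_D\geq\frac{F_K}{3}-O(1).
\end{equation}

\emph{$K$ has at most $k$ vertices.} Then $F_K\leq k(\Lambda+1)$, and no tours
are needed.

\emph{$K$ has $k+1$ vertices.} For each $x\in K$, count the pairs of
successive \LRU faults on $x$ that lie in the same run. Let $m$ be the largest
count, so that $F_K\leq(k+1)(m+\Lambda+1)$. We may assume $m>0$. The segments
starting at the first fault of such a pair and ending just before the second
are $m$ disjoint tours, each containing all of $K$. Hence $|I|_v\geq m$ for
$v\in K$. For nonempty $X\subseteq K$, each of these tours has at least
$\omega(K-X)$ requests to $X$, so $\omega(K-X)\leq\sum_{v\in X}|I|_v/m$.
Proposition~\ref{prop:walk} gives a tour $D$ of $K$ with
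\[ |D|_v\leq\lceil|I|_v/m\rceil+1\leq3|I|_v/m. \]
We use this single tour, with $m_D=m/3$.

\emph{$K$ has at least $k+2$ vertices.} Divide each run into $k$-phases.
Extend each phase, other than the last of its run, by the first request of the
next phase. Join every page of the extended phase, except the first, to the
page preceding its first occurrence there. This gives a tree $S$ on $k+1$
vertices. A page with $j\geq1$ requests in the phase has degree at most
$j+1\leq2j$, and the first page has degree at most $j\leq2j-1$. The added page
has degree one, which we charge to the next phase, where it is the first page.
So the degrees of $v$ in all these trees sum to at most $2|I|_v$. Let
$m_{D_S}$ be half the number of phases giving the tree $S$. Since \LRU faults
at most $k$ times per phase, $\sum_D m_D\geq F_K/(2k)-O(1)$, and
\eqref{eq:pack} holds.

We now construct $I'$. First replace each run of $I$ by a simple path in its
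component with the same endpoints. This keeps all requests to light pages and
uses each heavy page at most $\Lambda+1$ times. Let
\[ m'_D=\max\{0,\lfloor m_D\rfloor-(c+\Lambda+1)\}. \]
For each component $K$, consider the first request to $K$, say to the page $d$.
If $K$ has $k+1$ vertices, rotate its tour $D$ to start at $d$, and insert
$D^{m'_D}$ just before this request. No page of $K$ has been requested earlier,
so \FIFO is prepared. If $K$ is larger, then just after this request we insert,
for each tree $S$ in turn, the walk from Lemma~\ref{lem:sort} followed by
$m'_{D_S}$ copies of $D_S$. In all cases, we then insert a walk in $K$ that
visits all of $K$ and ends at $d$. The components are treated in the order of
their first requests.

Apart from the copies of the tours, the number of inserted requests has a
bound depending only on $G$ and $k$. We take $c$ to be this bound. No heavy
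page $v$ is now used more than $|I|_v$ times. Indeed, outside the copies, it is
used at most $c+\Lambda+1<|I|_v$ times, and if it belongs to a tour with
$m'_D>0$, then at least $c+\Lambda+1$ of its requests were freed
in~\eqref{eq:pack} when $m_D$ was lowered to $m'_D$. Finally, place each unused
request directly after a request to the same page. This does not affect
\FIFO, and it produces a permutation $I'$ of $I$ respecting $G$.
By Lemma~\ref{lem:cyclic} and~\eqref{eq:pack},
\[
\FIFO(I')\geq(k+1)\sum_K\sum_D m'_D\geq\frac13\sum_K F_K-O(1)
\geq\frac{\LRU(I)}{3}-O(1). \qedhere
\]
\end{proof}

\section{Graphs of Large Girth}

We now show that the constant $3$ cannot be replaced by anything below $2$.
The graph has $k+1$ vertices, so \FIFO is confined to one cyclic order, whereas
a sequence that is bad for \LRU can combine many different tours.

Fix $d\geq14$, and let $a_1,\ldots,a_d$ and $b_1,\ldots,b_{d+1}$ be the two
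sides of the complete bipartite graph $K_{d,d+1}$. Let $G_d$ be a finite,
connected, normal covering graph of $K_{d,d+1}$ with girth at least $d^2$.
Such a cover exists by a standard argument. The fundamental group of
$K_{d,d+1}$ is free, hence residually finite~\cite{LS77}, so it has a normal
subgroup of finite index avoiding the finitely many conjugacy classes of closed
non-backtracking walks of length less than $d^2$.

Each vertex of $K_{d,d+1}$ has the same number $L$ of preimages in $G_d$, and
there is a group of $L$ automorphisms of $G_d$ acting transitively on each such
set of preimages. The graph $G_d$ is bipartite, with sides of sizes $dL$ and
$(d+1)L$. Thus, $N=(2d+1)L$, and we let $k=N-1$.

\begin{lemma}\label{lem:tours}
There is a list of tours, each containing every vertex of $G_d$, such that each
vertex is requested at most $1+7/d$ times on average over the list.
\end{lemma}
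\begin{proof}
The closed walk
$\SEQ{a_1,b_1,a_2,b_2,a_1,b_3,a_3,b_4,\ldots,a_d,b_{d+1}}$ is non-backtracking.
It visits $a_1$ twice and all other vertices once. Its $L$ lifts combine into
closed non-backtracking walks in $G_d$, which together visit the preimages of
$a_1$ twice and all other vertices once. Each has length at least $d^2$, so
there are at most $(2d+2)L/d^2$ of them. By adding at most this many doubled
edges, we obtain a connected Eulerian multigraph, and hence a tour. The doubled
edges add at most $(4d+4)L/d^2$ requests.

Do this with each $a_i$ in the role of $a_1$, and apply all $L$ automorphisms
to each tour. The average number of requests to any vertex is at most
$1+1/d+(4d+4)/d^2\leq1+7/d$.
\end{proof}

\begin{lemma}\label{lem:girth}
If $I$ respects $G_d$ and $|I|_v\leq\mu$ for every $v$, then
\[ \FIFO(I)\leq\Big(1+\frac5d\Big)\frac{N\mu}{2}+N. \]
\end{lemma}
\begin{proof}
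Let $R=\lfloor(\FIFO(I)-1)/N\rfloor$. It suffices to show that
$2R\leq(1+5/d)\mu$, and we may assume $R\geq1$. By Lemma~\ref{lem:cyclic}, the
faults follow a fixed cyclic order of the $N$ pages. Every page has at least
$R$ faults, and every consecutive pair in the order occurs at least $R$ times
as two successive faults. Call the walk between two successive faults
\emph{long} if it takes at least $d^2/2$ steps, and \emph{short} otherwise.
There are at most $2N\mu/d^2$ long walks.

At least $L$ consecutive pairs in the order have both pages on the larger side
of $G_d$. One of these pairs, $(p,q)$, therefore has at most
$2N\mu/(d^2L)\leq5\mu/d$ long walks. If it has no short walks, then
$R\leq5\mu/d$, and we are done. Otherwise, each of its short walks contains a
path from $p$ to $q$ with fewer than $d^2/2$ edges. By the girth, there is only
one such path. Since $p$ and $q$ are not adjacent, it has an interior vertex
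$w$, and each short walk of the pair contains a hit on $w$. Counting faults and
hits on $w$ gives $R+(R-5\mu/d)\leq\mu$.
\end{proof}

This resolves the open problem from~\cite{BGL12,BGL13}.

\begin{theorem}\label{thm:girth}
For every $\varepsilon>0$, there are a cache size $k$ and an access graph $G$
on $k+1$ vertices with $c_u^G(\LRU,\FIFO)\geq2-\varepsilon$.
\end{theorem}
\begin{proof}
Form $I$ by taking the tours of Lemma~\ref{lem:tours} one at a time, repeating
each the same number of times, and connecting one to the next by a path. Let
$m$ be the total number of repetitions. Then $|I|_v\leq(1+7/d)m+O(1)$ for all
$v$, where $d$ is fixed and $m$ grows.

In a tour $D$ containing all pages, at least $2N-|D|$ pages occur exactly once.
\LRU faults on these in every repetition but possibly the first, so
$\LRU(I)\geq(1-7/d)Nm-O(1)$. Lemma~\ref{lem:girth} applies to all permutations
of $I$ respecting $G_d$. Hence,
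\[
c_u^{G_d}(\LRU,\FIFO)\geq\frac{2(1-7/d)}{(1+5/d)(1+7/d)},
\]
which tends to $2$ as $d$ grows.
\end{proof}

\section{Flower Graphs}

For the Max/Max ratio, we must bound \FIFO's cost on all sequences of a given
length. The graph can have no cycle longer than $k$, since both algorithms
fault on every request when going around such a cycle.

Let $t$ be a large integer, $s=t^2$, and $k=2s+18t+1$. A \emph{flower} has
$k+1$ vertices. It consists of two \emph{hubs}, $y$ and $z$, two paths
$A=\SEQ{a_1,\ldots,a_s}$ and $B=\SEQ{b_1,\ldots,b_s}$, and nine \emph{petals}
$P_1,\ldots,P_9$, which are paths on $2t$ vertices each. The neighbors of $y$
in the flower are $a_1$, $a_s$, $b_1$, and $b_s$. The neighbors of $z$ are
$a_1$, $b_1$, and both ends of every petal. The graph $F_t$ consists of two
flowers and a path $E$ on $t$ further vertices, with one end adjacent to the
hub $y$ of each flower. The paths that remain when the four hubs are deleted
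are called \emph{strands}.

\begin{lemma}\label{lem:flowerLRU}
$\varphi^{F_t}(\LRU)\geq1-\frac{275}{100s}$.
\end{lemma}
\begin{proof}
Alternate between the flowers via $E$, each time requesting
\[
\SEQ{y,A,y,B^R,z,P_1,z,P_2,\ldots,z,P_9,z,A,y,B^R,y}.
\]
The second and fourth requests to $y$ and the last nine requests to $z$ are
hits. Every other request, including those to $E$, is the first to its page or
is separated from the previous one by at least $k$ distinct other pages. So
there are $11$ hits for every visit to a flower, and such a visit has more
than $4s$ requests.
\end{proof}

On this sequence, the second request to $y$ is a hit, so it does not advance
\FIFO's queue, and \FIFO still holds $A$ when $A$ is requested again. We show
that no other sequence makes \FIFO fault as often as \LRU does here.

\begin{lemma}\label{lem:flowerFIFO}
For $t$ sufficiently large, \FIFO has at least $276$ hits in every segment of
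length $100s$ of a sequence respecting $F_t$.
\end{lemma}
\begin{proof}
Suppose that such a segment $W$ has at most $H=275$ hits. All segments below
are parts of $W$. In a small segment, at most $H$ requests repeat an earlier
page of that segment.

A \emph{passage} is a maximal segment within one strand. It is small, so its
length is at most $s+H$. By removing at most $2(s+H)$ requests, we make $W$
begin and end at hubs. A passage is a \emph{crossing} if it goes from one end
of its strand to the other. Any other passage returns to the end where it
started. It repeats all its pages except possibly the farthest, so it stays
within the $H+1$ pages nearest that end. This implies the following for
$t\geq2H+3$.
\begin{itemize}
\item[(S)] A segment confined to $E$ and one flower is small if, for some
strand of the flower, it is disjoint from all crossings of that strand.
\end{itemize}
Indeed, it has at most $k+1+t-(2t-2H-2)\leq k$ distinct pages.

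The crossings of $E$ cut $W$ into \emph{stays}, each associated with one
flower. Between two crossings of the same strand in a stay, all other strands
of the flower are crossed, since (S) would otherwise give a small segment with
more than $H$ repetitions. In particular, the crossings of $A$ and $B$
alternate. For the same reason, a stay between two crossings of $E$ crosses
every strand of its flower. We also need the following.
\begin{itemize}
\item[(P)] A part of a stay that begins and ends at hubs and crosses all nine
petals has at least $8$ hits on $z$, and at least $9$ if it is small.
\end{itemize}
The second statement holds because the part has at least ten requests to $z$.
For the first, stop just before the first crossing of the ninth distinct petal.
This prefix is small by (S) and has at least nine requests to $z$.

Consider a stay with $h$ hits and a total of $g$ crossings of $A$ and $B$. The
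segment strictly between two successive crossings of $A$, or of $B$, is small
by (S), so it has at least $9$ hits on $z$ by (P). Thus,
$h\geq9(\lceil g/2\rceil-1)$. It follows that $h\geq3g-6$ for every stay, and
that $h\geq3g$ if $g=3$ or $g\geq5$. We claim that $h\geq3g$ for every stay
other than the first, the second, and the last. Such a stay crosses all strands
of its flower, so $g\geq2$, and $h\geq8$ by (P). Only $g=4$ remains.

Suppose that $g=4$ and $h\leq11$. By symmetry, let the four crossings be
$A_1,B_1,A_2,B_2$, in this order. The stay begins and ends with $y$. Its first
request is a fault, because the preceding stay and the crossing of $E$ request
$k+1+t$ other pages with at most $H$ hits. Let
\begin{itemize}
\item $U$ be the prefix of the stay ending with the hub just after $B_1$,
\item $M$ be the segment strictly between $B_1$ and $A_2$, and
\item $U'$ be the suffix of the stay beginning with the hub just before $A_2$.
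\end{itemize}
There are at least $9$ hits on $z$ between $A_1$ and $A_2$, and at least $9$
between $B_1$ and $B_2$. So $M$ has at least $7$ hits on $z$, and $U$ and $U'$
are disjoint. If $U$ crossed all petals, (P) would give $8$ hits before $B_1$,
for a total of at least $17$. Hence, $U$ is small by (S). Likewise, $U'$ is
small.

The only hub adjacent to $a_s$ or $b_s$ is $y$. Therefore, $U$ contains a
request to $y$ next to $B_1$, in addition to its first request. Since $U$ is
small, all its requests to $y$ after the first are hits. Similarly, $U'$
contains a request to $y$ next to $A_2$ in addition to its last request, and
one of these is a hit. With $9$ hits on $z$, this accounts for all $11$ hits.
Thus, $U$ has exactly two requests to $y$, and all requests to strands in the
stay are faults.

It follows that $M$ has no request to $a_1$. Otherwise, the segment from that
request through $A_2$ would be small by (S) and have two faults on $a_1$.
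Using $B_1$ in the same way, $M$ has no request to $b_1$. Since $M$ contains
$z$, it is confined to $z$ and the petals. So, between $A_1$ and $A_2$, there
is only one request to $y$, and it is a hit. There is no request to $E$ there
either, since a passage in $E$ has a request to $y$ on both sides. Hence,
between the faults on $a_1$ in $A_1$ and in $A_2$, \FIFO faults on at most
$k-1$ distinct other pages. This is impossible, and the claim is proved.

Finally, let $g$ now count the crossings of $A$ and $B$ in all of $W$. A segment
disjoint from these crossings has at most $4+37t+8(H+1)$ distinct pages. For
large $t$, it is small, and so has length $O(t)$. Thus,
$100s\leq(g+2)(s+H)+(g+1)\cdot O(t)$, which forces $g\geq98$ for large $t$.
Summing over the stays, $W$ has at least $3\cdot98-3\cdot6=276$ hits,
a contradiction.
\end{proof}

\begin{theorem}\label{thm:flower}
For all sufficiently large $t$ and $k=2t^2+18t+1$,
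\[ \varphi^{F_t}(\FIFO)<\varphi^{F_t}(\LRU). \]
Thus, \FIFO has a strictly smaller Max/Max ratio than \LRU on $F_t$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:flowerFIFO} gives $\varphi^{F_t}(\FIFO)\leq1-\frac{276}{100s}$.
Compare this with Lemma~\ref{lem:flowerLRU}.
\end{proof}

The difference here is small, and the ratio is below $2$ on every graph:
Lemma~\ref{lem:cyclic}, applied to a depth-first tour of a tree on $k+1$
vertices, gives $\varphi^G(\FIFO)\geq(k+1)/(2k)$.

\section{Cycle Graphs}

Under bijective analysis, \LRU is the best algorithm in the working set
model~\cite{AS13}. On the cycle $C_{k+1}$, with pages $1,\ldots,k+1$, it is the
worst demand paging algorithm.

\begin{lemma}\label{lem:neighbor}
On $C_{k+1}$, every page that \LRU evicts is a neighbor of the requested page.
\end{lemma}
\begin{proof}
Suppose that a fault on $x$ causes an eviction. The requests since the previous
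request to $x$, or since the beginning if there is none, stay in the path
$C_{k+1}-x$, cover it, and finish at one of its ends. The least recently used
page is then the other end.
\end{proof}

\begin{theorem}\label{thm:cycle}
On $C_{k+1}$, every deterministic online demand paging algorithm \A is at least
as good as \LRU under bijective analysis. For $k\geq3$, \FIFO is strictly
better than \LRU.
\end{theorem}
\begin{proof}
A uniform element of $\LN(C_{k+1})$ is a prefix of the random walk that starts
at a uniform page and takes independent uniform steps from $\{-1,0,1\}$.
Condition on this walk up to the first time all pages have been requested.
So far, \A and \LRU have faulted on the same requests.

From now on, exactly one page is missing after each fault, and the next fault
occurs when the walk reaches it. Let $Z$ be the time the walk needs to reach a
page from one of its neighbors. By Lemma~\ref{lem:neighbor}, the times between
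\LRU's faults are independent copies of $Z$. For \A, the walk must visit a
neighbor of the missing page before reaching it, so each such time, given the
past, is stochastically at least $Z$. Summing these times, we get
\begin{equation}\label{eq:dom}
\Pr[\A(I)\geq j]\leq\Pr[\LRU(I)\geq j]
\end{equation}
for all $j$ and $n$, where $I$ is the prefix of length $n$. This remains true
when the conditioning is removed. Sorting $\LN(C_{k+1})$ once by each of the
two costs gives the bijection.

For strictness, we use the prefix $\SEQ{2,1,2,3,\ldots,k+1}$, which appears for
$k=3$ in~\cite{BGL12}. \FIFO evicts $2$, which is not adjacent to $k+1$, so the
next request is a hit. For $n\geq k+3$, it thus has at most $n-2$ faults on
every continuation to length $n$. \LRU has $n-1$ faults if the sequence
continues around the cycle. Hence, \eqref{eq:dom} is strict for $j=n-1$, both
given this prefix and unconditionally. This excludes a bijection in the other
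direction.
\end{proof}

\section{Unicyclic Graphs}

To obtain a large separation, we attach many rarely requested pages to a cycle.
\LRU faults on a page of the cycle once nearly all other pages have been seen,
in any order. \FIFO's queue can only make a full turn if the rare pages are
seen in approximately the order of the queue, which takes much longer.

The graph $U_k$ consists of a cycle on $m$ vertices, one of which, $z$, is the
root of a complete $4$-ary tree of depth $h$. In addition, eight leaves are
attached to each cycle vertex other than $z$, and eight \emph{deep leaves} are
attached to each tree vertex of depth $h$. The deep leaves count as part of the
tree. The maximum degree is $10$. For large $k$, we choose $h$ such that
\[
\frac{k}{4000\ln k}<4^h\leq\frac{k}{1000\ln k},
\]
and then the smallest $m$ for which $r=N-k$ is at least $300\ln k$. Then
$r\leq300\ln k+9$ and $m=(1+o(1))k/9$.

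Let $\psi$ be $1$ on the cycle and $2^{-i}$ at depth $i\leq h$ of the tree, and
give each leaf a quarter of the value of its neighbor. At every vertex $u$, the
values of the neighbors sum to $4\psi(u)$. We therefore get a Markov chain by
moving from $u$ to $v$ with probability $\psi(v)/(5\psi(u))$ whenever $v$ is
equal or adjacent to $u$. This is the chain of maximal entropy~\cite{P64}.
It is reversible, with conductances $\psi(u)\psi(v)$, and its stationary
distribution is proportional to $\psi^2$. We start it from this distribution,
and let $p$ be the common stationary probability of the cycle vertices. Let
$I_n$ consist of the first $n$ requests.

An \emph{excursion} from $u$ is the walk from one request to $u$ until the
next. It visits $v\neq u$ with probability $1/(5\psi(u)^2R(u,v))$, where $R$ is
the effective resistance~\cite[Chapter~2]{LP16}. For a tree vertex $v\neq z$,
\[
R(z,v)\leq\sum_{i=1}^h2^{2i-1}+4^{h+1}\leq5\cdot4^h,
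\]
and $R(z,v)\geq4^{h+1}$ for a deep leaf. Thus, an excursion from $z$ visits a
given tree vertex with probability at least $1/(25\cdot4^h)$, and a given deep
leaf with probability at most $1/(20\cdot4^h)$.

\begin{lemma}\label{lem:arc}
Consider an arc of the cycle with $a<m$ edges that does not have $z$ in its
interior. With probability $1/(5a)$, an excursion from one end starts along the
arc and reaches the other end. Given this event, the probability is at least
$1/2$ that all but at most $128(1+\ln k)$ of the leaves attached to the
interior of the arc are requested before the other end is reached.
\end{lemma}
\begin{proof}
Number the arc $0,\ldots,a$. The first step goes to $1$ with probability $1/5$.
The further moves along the cycle form a simple random walk, which reaches $a$
before $0$ with probability $1/a$. Given this, the number of sojourns at an
interior position $i$ is geometric with parameter
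\[
p_i=\frac{1/(2(a-i))}{i/a}=\frac12\Big(\frac1i+\frac1{a-i}\Big).
\]
From $i$, the chain moves to a given leaf with probability $1/20$ and along the
cycle with probability $2/5$. So each sojourn includes that leaf with
probability $1/9$, independently of the other sojourns and of the moves along
the cycle. The leaf is missed with probability at most
$\sum_{j\geq1}p_i(8/9)^j=8p_i$. The expected number of missed leaves is at most
$64\sum_ip_i\leq64(1+\ln k)$, and Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:avgLRU}
For large $k$, almost surely,
$\liminf_{n\to\infty}\LRU(I_n)/n\geq p/960$.
\end{lemma}
\begin{proof}
Let $x$ be a cycle vertex for which the two arcs to $z$ have lengths $a$ and
$m-a$ between $m/3$ and $2m/3$. There are at least $m/4$ such vertices.
Consider the following successive events in an excursion from $x$.
\begin{enumerate}
\item It reaches $z$ along the first arc, missing at most $128(1+\ln k)$ of
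the leaves of that arc. By Lemma~\ref{lem:arc}, the probability is at least
$1/(10m)$.
\item The next $\lfloor m/2\rfloor$ excursions from $z$ avoid $x$ and cover the
tree. Each reaches $x$ with probability
$\frac1{5a}+\frac1{5(m-a)}\leq\frac1m$. Since $\lfloor m/2\rfloor\geq k/20$, a
given tree vertex is missed by all of them with probability at most
$\exp(-k/(500\cdot4^h))\leq k^{-2}$. The tree has at most $k$ vertices, so the
event has probability at least $1/4$.
\item The first subsequent excursion from $z$ that reaches $x$ does so along
the second arc, missing at most $128(1+\ln k)$ of the leaves of that arc. By
Lemma~\ref{lem:arc}, the probability is at least
$\frac am\cdot\frac12\geq\frac16$.
\end{enumerate}
By the strong Markov property, all three occur with probability at least
$1/(240m)$. The excursion then misses at most $256(1+\ln k)+8\leq r-1$ pages,
where the $8$ accounts for the leaves of $x$. It thus contains at least $k$
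distinct pages other than $x$, and \LRU faults on the return to $x$.

The excursions from $x$ are independent and identically distributed, and almost
surely, $I_n$ contains $(p+o(1))n$ of them. The lemma follows from the strong
law of large numbers by summing over $x$.
\end{proof}

\begin{lemma}\label{lem:avgFIFO}
There is an absolute constant $C$ such that, for large $k$, almost surely,
$\limsup_{n\to\infty}\FIFO(I_n)/n\leq Cp(\ln k)^5/k$.
\end{lemma}
\begin{proof}
Once the cache is full, divide the sequence into blocks, each ending with its
$k$th \FIFO fault. At the start of a block, at least $8\cdot4^h-r$ deep leaves
are in cache, and they are evicted during the block in the order of the queue.
Following this order, form
\[ J=\left\lfloor\frac{8\cdot4^h-r}{r+1}\right\rfloor \]
consecutive groups $\Gamma_1,\ldots,\Gamma_J$ of $r+1$ deep leaves each. Only
$r$ pages are missing at any time. Hence, some member of $\Gamma_j$ is requested
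after the first member is evicted and no later than the last member is evicted.
These intervals are disjoint and occur in order. Let $\tau_1$ be the time of
the first request to $\Gamma_1$ in the block, and $\tau_j$ the time of the
first request to $\Gamma_j$ after $\tau_{j-1}$. By induction, $\tau_j$ is no
later than the end of the $j$th interval, so all these times lie in the block.

The groups are determined at the start of the block. For $j\geq2$, condition on
the walk up to time $\tau_{j-1}$. It is at a deep leaf outside $\Gamma_j$, and
when it leaves that leaf, it moves to depth $h$. At each depth from $1$ to $h$,
it moves up and down with equal probability. So it reaches $z$ before any deep
leaf with probability $1/(h+1)$. The next
\[ Q=\left\lfloor\frac{10\cdot4^h}{r+1}\right\rfloor \]
excursions from $z$ all avoid $\Gamma_j$ with probability at least
$1-Q(r+1)/(20\cdot4^h)\geq1/2$. Thus, whatever the past, there are at least $Q$
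requests to $z$ between $\tau_{j-1}$ and $\tau_j$ with probability at least
$1/(2h+2)$.

By comparison with independent trials, the first $b$ blocks almost surely
contain at least $(1-o(1))\,b(J-1)Q/(2h+2)$ requests to $z$ as $b$ grows. Since
$I_n$ has $(p+o(1))n$ such requests,
\[
\limsup_{n\to\infty}\frac{\FIFO(I_n)}{n}\leq\frac{(2h+2)kp}{(J-1)Q}.
\]
Here, $h=O(\log k)$, and both $J$ and $Q$ are $\Theta(k/\log^2k)$.
\end{proof}

\begin{theorem}\label{thm:average}
There is a constant $c>0$ such that the following holds for every sufficiently
large $k$. The fraction of sequences $I\in\LN(U_k)$ with
\[ \LRU(I)\geq\frac{ck}{(\ln k)^5}\,\FIFO(I) \]
tends to $1$ as $n\to\infty$, and for all sufficiently large $n$,
\[
\sum_{I\in\LN(U_k)}\LRU(I)\geq\frac{ck}{(\ln k)^5}\sum_{I\in\LN(U_k)}\FIFO(I).
\]
\end{theorem}
\begin{proof}
The product of the transition probabilities along
$\SEQ{v_1,\ldots,v_n}\in\LN(U_k)$ is $\psi(v_n)/(5^{n-1}\psi(v_1))$. So the
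probabilities of any two sequences in $\LN(U_k)$ differ by a factor bounded
independently of $n$. An event whose probability tends to $0$ for the chain
therefore also has probability tending to $0$ under the uniform distribution.
By Lemmas~\ref{lem:avgLRU} and~\ref{lem:avgFIFO}, all but a vanishing fraction
of the sequences satisfy
\[
\LRU(I)\geq\frac{pn}{1000}
\quad\text{and}\quad
\FIFO(I)\leq\frac{2Cp(\ln k)^5}{k}\,n.
\]
The others contribute $o(n)$ to the average costs. Both statements follow with
$c=1/(3000C)$.
\end{proof}

Since \LRU is $k$-competitive~\cite{ST85}, the factor cannot exceed $k$ on any
graph.

\section{Concluding Remarks}

Access graphs make \LRU at least as good as \FIFO under competitive analysis,
but they do not guarantee this under any of the four measures studied here.
The outcome for relative interval analysis in~\cite{BGL13} is therefore not
peculiar to that measure. What remains is a quantitative distinction. Under the
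two worst-case measures, \LRU is within a constant factor of \FIFO on all
finite graphs. Under average analysis, it can be worse by a factor of
$k^{1-o(1)}$.

The best constant in Theorem~\ref{thm:upper} remains open. The proof loses more
than a factor of $2$ only on components with exactly $k+1$ vertices. The answer
would be $2$ if every list of spanning closed walks of a graph could be
replaced by a single one that visits each vertex at most twice as often as the
average over the list. It would also be interesting to know how much of the
logarithmic factor in Theorem~\ref{thm:average} is necessary, and whether any
of these separations can occur on trees.

\end{document}
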